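# The Structure of Optimal Mode Schedules in Generic Switched Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the minimization of an integral cost, with free final state, for smooth autonomous switched systems with $q$ modes in $\mathbb R^n$. For all $q$ and $n$ and an open and dense set of systems, we prove that every optimal relaxed control consists of three kinds of arcs: one mode runs alone, exactly two modes slide under a smooth feedback law, or the state rests at a critical point of the cost function. The remaining times form a closed countable set whose derived set of order $2n+2$ is empty. A statement of this type was known for time-optimal extremals with two modes, with a bound quadratic in $n$; we make that bound linear as well. For the same generic systems, if no optimal control rests (which is automatic when $q\le n$), there is a dichotomy. Either the infimum is attained with countably many switchings, or the best cost with $N$ switchings exceeds it by $(\Gamma^3/6+o(1))N^{-2}$ for an explicit $\Gamma>0$. In the second case the globally optimal mode sequences belong to a list of size $e^{o(N)}$.**

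Keywords. Hybrid Systems, Mode Sequencing, Optimal Control, Sliding Modes, Zeno Behavior, Genericity

## I. INTRODUCTION

Let $A$ be a set of $q\ge2$ modes, and let a state $x\in\mathbb R^n$ evolve on a fixed interval $[0,T]$ according to

$$\dot x\in\{f_\alpha(x)\}_{\alpha\in A},\qquad x(0)=x_0. \tag{1}$$

The quantity to be minimized is

$$J=\int_0^TL(x)\,dt. \tag{2}$$

A *schedule* with $N$ switchings consists of a modal sequence $\{\alpha(i)\}_{i=1}^{N+1}$, with distinct neighboring terms, and of switching times $0<\tau_1<\dots<\tau_N<T$. Denote by $J_N$ the least cost attainable with at most $N$ switchings, and let $J^*:=\lim_NJ_N$. The value $J^*$ is attained by a *relaxed* control, which may use convex combinations of the modes.

Axelsson, Wardi, Egerstedt, and Verriest [1] approach this problem by inserting modes one at a time. They assume that the number of switchings is finite, and they settle for local solutions because there are exponentially many modal sequences. Both choices raise the question of what optimal schedules look like. How far can the finiteness assumption fail, and how many of the modal sequences are real contenders?

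Later algorithms, such as those of Refs. [2], [3], also aim at stationary points. Refs. [4], [5] bound the loss incurred by rounding a control or by penalizing its variation. For arbitrary smooth data little structure can be expected, since every measurable control is time-optimal for some system [6]. Even perturbing the data does not remove all pathologies. In high dimensions, accumulation of switching times along extremals is stable [7], and so is chaotic switching among three modes [8]. The description of optimal controls of generic systems is among the problems posed in Ref. [9].

The closest result is due to Boarotto and Sigalotti [10]. For a closed set $\Sigma$, let $\Sigma^{(0)}:=\Sigma$, and let $\Sigma^{(j+1)}$ be the set of accumulation points of $\Sigma^{(j)}$. They prove that, for generic systems with two modes, time-optimal extremals are smooth off a set $\Sigma$ with $\Sigma^{((n-1)^2+1)}=\emptyset$, and they leave the best bound open. Ref. [11] treats controls in an even-dimensional ball. Refs. [12], [13] describe generic trajectories that are singular on a whole interval. We know of no analogue of [10] for three or more modes, which is where sequencing becomes a combinatorial problem.

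We construct an open and dense set of smooth data $(\{f_\alpha\},L)$ for which the following statements hold, for every $x_0$ and $T$.

1. Off a closed set $\Sigma$ with $\Sigma^{(2n+2)}=\emptyset$, an optimal relaxed control runs one mode, slides between exactly two modes, or rests at a critical point of $L$ (Theorem 4.1). The bound does not depend on $q$.
2. For two modes and $n\geq2$, time-optimal extremals satisfy $\Sigma^{(2n)}=\emptyset$ (Theorem 4.2). On $\mathbb R^n$ this improves on [10] for all $n\ge4$.
3. If no optimal control rests and each has a sliding arc, then an optimal sequence with $N$ switchings consists of $o(N)$ blocks, in each of which two modes alternate. The leading term of $J_N-J^*$ and the limiting density of the switching times are explicit (Theorem 5.1).

No uniqueness or sufficient optimality condition is assumed. Special classes of data, such as linear modes, need not be generic in our sense.

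From [10] we take the idea of averaging the control between accumulating times, and from [10], [12], [13] the use of transversality. The main new step avoids tracking the bracket relations created by successive accumulations. We show that if an accumulation created no new relation, then a manifold of jets with small codimension would be invariant, and that such manifolds occur only in ordinary two-mode sliding. The cube-root density in the third statement has precedents in microstructure [14] and in optimal sampling [15], [16].

Section II collects definitions and two expansions of the cost. Section III constructs the generic class, and Section IV proves the structure theorems. Section V treats modal sequences of finite length, and Section VI concludes.

## II. BACKGROUND

*Assumption 2.1.* (i) The functions $f_\alpha$ and $L$ are of class $C^\infty$. (ii) There is a constant $C$ such that $\|f_\alpha(x)\|\le C(\|x\|+1)$ for all $x$ and $\alpha$.

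The data carry the Whitney $C^\infty$ topology, in which (ii) is an open condition.

Let $\Delta$ be the simplex of probability vectors on $A$. A relaxed control is a measurable map $u:[0,T]\to\Delta$. A subscript $u$ denotes an average, as in $f_u:=\sum_\alpha u_\alpha f_\alpha$. With $H_\alpha:=p^Tf_\alpha(x)+p_0L(x)$, the state and costate solve

$$\dot x=f_u(x),\qquad \dot p=-\nabla_xH_u(x,p), \tag{3}$$

where $p_0=1$ and $p(T)=0$.

The following facts are standard [17]. States and costates are bounded uniformly in $u$. The relaxed controls form a weak* compact set in which the schedules are dense. Weak* convergence of controls implies uniform convergence of states and costates. In particular, $J^*$ is the minimum of $J$ over relaxed controls.

Call $u$ *locally optimal* if, for some $h_0>0$, no change of $u$ within a single interval of length $h_0$ reduces $J$. Such a control obeys the minimum principle: for almost every $t$, the support of $u(t)$ lies in the *tie set*

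$$F(t):=\operatorname{argmin}_{\alpha\in A}H_\alpha(x(t),p(t)). \tag{4}$$

An *extremal* is any solution of (3) with this property, with arbitrary boundary values, $p_0\in\{0,1\}$, and $(p,p_0)\ne0$. The extremals with $p_0=0$ are those of the time-optimal problem.

Let $\{H,G\}:=\nabla_pH^T\nabla_xG-\nabla_xH^T\nabla_pG$, so that $\dot G=\{H_u,G\}$ along (3). Writing $\ell_\alpha:=\nabla_xH_\alpha$, define

$$\Omega_{\alpha\beta}:=\{H_\alpha,H_\beta\}=f_\alpha^T\ell_\beta-f_\beta^T\ell_\alpha. \tag{5}$$

Along an extremal $\min_\alpha H_\alpha$ is constant. Indeed, almost everywhere its derivative equals that of each tied $H_\beta$, and hence equals $\sum u_\alpha u_\beta\Omega_{\alpha\beta}=0$.

When a pair $\alpha,\beta$ is understood, we write

$$\phi:=H_\beta-H_\alpha,\qquad a:=\{H_\alpha,\Omega_{\alpha\beta}\},\qquad b:=\{H_\beta,\Omega_{\beta\alpha}\}.$$

While only these two modes are in use,

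$$\dot\phi=\Omega_{\alpha\beta},\qquad\ddot\phi=u_\alpha a-u_\beta b. \tag{6}$$

*Definition 2.1.* Along an extremal, a relatively open subinterval of $[0,T]$ is

- a *pure arc* if $F\equiv\{\alpha\}$ on it;
- a *sliding arc* if $F\equiv\{\alpha,\beta\}$ and $ab>0$ on it;
- a *resting arc* if $p\equiv0$ and $x$ stays at a critical point of $L$.

The closed set of times that belong to no arc is denoted by $\Sigma$.

By (6), on a sliding arc the control is the smooth feedback

$$u_\alpha=\frac b{a+b},\qquad u_\beta=\frac a{a+b}. \tag{7}$$

We need two classical expansions. The second rests on Goh's transformation [18].

*Lemma 2.1.* Let $u$ and $v$ be relaxed controls that agree outside an interval $I$ of length $h$, and suppose that $\int_Iu=\int_Iv$. Evaluate all brackets along $u$.

(i) Fix $t_0\in I$, and define

$$Q(v):=\sum_{\alpha,\beta}\Omega_{\alpha\beta}(t_0)\iint_{s<t,\ s,t\in I}v_\alpha(s)v_\beta(t)\,ds\,dt.$$

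Then

$$J(v)-J(u)=\tfrac12\big(Q(v)-Q(u)\big)+O(h^3). \tag{8}$$

(ii) If both controls use only $\alpha$ and $\beta$ on $I$, and $y(t):=\int_0^t(v_\alpha-u_\alpha)$, then

$$J(v)-J(u)=\int_I\Big(\Omega_{\alpha\beta}\,y+\frac{a+b}2\,y^2\Big)dt+O\Big(h\int_Iy^2dt\Big). \tag{9}$$

The implied constants do not depend on $u$, $v$, or $I$.

*Proof.* Append the accumulated cost to the state, obtaining $\hat x$, $\hat f_\alpha:=(f_\alpha,L)$, and $\hat p:=(p,1)$. Poisson brackets of the $H_\alpha$ are then the products of $\hat p$ with the corresponding Lie brackets of the $\hat f_\alpha$.

(i) Let $\Phi$ be the total cost as a function of $\hat x$ at the right end of $I$. Its derivatives are locally bounded, uniformly in the control, and its gradient on the trajectory of $u$ is $\hat p$. Expand its value in iterated integrals about the state at the left end of $I$. The first-order terms and the symmetric part of the second-order terms depend only on $\int_Iu$. The antisymmetric part has coefficients $\frac12[\hat f_\alpha,\hat f_\beta]\Phi=\frac12\Omega_{\alpha\beta}(t_0)+O(h)$. This gives (8).

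(ii) Let $\Psi_s$ be the flow of $g:=\hat f_\alpha-\hat f_\beta$, and let $\hat x_u$, $\hat x_v$ be the two trajectories. The curve $\zeta:=\Psi_{-y}(\hat x_v)$ equals $\hat x_v$ outside $I$, and it satisfies

$$\dot\zeta=\Big(\hat f_u+y[g,\hat f_\beta]+\tfrac12y^2[g,[g,\hat f_\beta]]\Big)(\zeta)+O(|y|^3).$$

Hence $\zeta-\hat x_u=O(\int|y|)$. Integrating the derivative of $\hat p^T(\zeta-\hat x_u)$ over $[0,T]$ gives the integral in (9), with error $O\big((\int|y|)^2+\int|y|^3\big)$. Since $|y|\le h$, this error is $O(h\int y^2)$. ■

## III. AN OPEN AND DENSE CLASS OF SYSTEMS

Fix $p_0\in\{0,1\}$. Let $\mathcal J^k$ be the space of $k$-jets. Its coordinates are the values, at one point, of all partial derivatives of order at most $k$ of the $f_\alpha$ and of $L$. Put

$$\mathcal E^k:=\mathcal J^k\times\{p\in\mathbb R^n:p\ne0\}.$$

We identify sets and functions with their pullbacks to higher orders, which preserves codimension. The $H_\alpha$ and their brackets are polynomials on these spaces, and every point has a tie set $F$. Since $p\neq0$, the vectors $\ell_\alpha$ can be varied arbitrarily and independently through the first derivatives of the $f_\alpha$. The same is true of the Hessians $\nabla_x^2H_\alpha$ through the second derivatives.

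Let $X_\alpha$ denote differentiation along mode $\alpha$. It sends a jet coordinate $G$ to $f_\alpha^T\nabla_xG$, and it sends $p$ to $-\ell_\alpha$. It thus assigns to each point of $\mathcal E^{k+1}$ a tangent vector to $\mathcal E^k$. If $e(t)$ consists of the jet of the data at $x(t)$ together with $p(t)$, then (3) gives

$$\dot e=X_u(e). \tag{10}$$

We use the basic theory of semialgebraic sets [19]. Projections and closures of such sets are semialgebraic and have no larger dimension, and $\dim(\overline M\setminus M)<\dim M$. Each such set has a finite partition into embedded semialgebraic analytic manifolds, called strata, compatible with any given finite family of semialgebraic sets. Semialgebraic selections exist, and they are analytic off a nowhere dense set.

Two sets play a special role. The first is

$$\mathcal G:=\{e\in\mathcal E^2:\ F=\{\alpha,\beta\}\text{ for some }\alpha\ne\beta,\ \ \Omega_{\alpha\beta}=0,\ \ ab>0\},$$

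which describes two-mode sliding.

The second collects degenerate equilibria. Let $0\le d<n$, choose $d+1$ modes, and label them $1,\dots,d+1$. Let $\mathcal N\subset\mathcal J^2$ be the set where $f_1,\dots,f_{d+1}$ have rank $d$ and $f_u=0$ for some $u\in\Delta$ whose support is $\{1,\dots,d+1\}$. This $u$ is unique, and $f_1,\dots,f_d$ are linearly independent. The set $\mathcal N$ is a manifold of codimension $n-d$. On it define

$$E:=\sum_\alpha u_\alpha Df_\alpha,\qquad B:=(f_1,\dots,f_d,z),$$

where $z$ is one of the vectors

$$f_\gamma\ \ (\gamma\text{ a further mode}),\qquad[f_1,f_2]\ \ (\text{if }d\ge2),\qquad[f_1,[f_1,f_2]]\ \ (\text{if }d=1). \tag{11}$$

Let $\mathcal B\subset\mathcal J^2$ be the closure of the set of jets with one of the following properties.

- (B1) $\nabla L=0$, and either $\nabla^2L$ is singular or some family of at most $n$ of the $f_\alpha$ is linearly dependent.
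- (B2) Two of the $f_\alpha$ vanish.
- (B3) For one of the above choices, the jet lies in $\mathcal N$ and the pair $(E,B)$ is uncontrollable.

*Lemma 3.1.* The codimension of $\mathcal B$ is at least $n+1$.

*Proof.* This is clear for (B1) and (B2).

For (B3), we first note that $(E,B)$ is a submersion on $\mathcal N$. The columns $f_1,\dots,f_d$ are free. With these fixed, $z$ can be moved arbitrarily through $f_\gamma$, $Df_2$, or $D^2f_2$ in the respective cases of (11), and $E$ can be moved arbitrarily through $Df_{d+1}$. In the first two cases the latter move does not affect $z$. In the third case the former move does not affect $E$.

A pair is uncontrollable when some $E$-invariant subspace of codimension $r\ge1$ contains the columns of $B$. For a given subspace this imposes $r(n-r)+r(d+1)$ independent conditions, and the subspaces form a family of dimension $r(n-r)$. Uncontrollable pairs therefore have codimension at least $d+1$. Adding $n-d$ proves the claim. ■

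*Definition 3.1.* Let $M\subset\mathcal E^k$, $k\ge2$, be a stratum with constant tie set $F$. Then $M^+$ is the set of points $e\in\mathcal E^{k+1}$ over $M$ for which there exists $u\in\Delta$, with support $S\subset F$, such that $X_u(e)$ is tangent to $M$ and

$$\Omega_{\alpha\beta}(e)=0\quad\text{for all }\alpha,\beta\in S. \tag{12}$$

The set $M^+$ is semialgebraic. The next result is the core of the argument.

*Proposition 3.1.* Suppose that $|F|\ge2$, that $M$ is disjoint from $\mathcal G$ and $\mathcal B$, and that $\operatorname{codim}M\le2n$. Then $\operatorname{codim}M^+>\operatorname{codim}M$.

*Proof.* Suppose not. Then $M^+$ contains a nonempty relatively open subset $U$ of the pullback of $M$. After shrinking $U$, we may assume that

- the vector $u$ of Definition 3.1 is an analytic function on $U$;
- its support $S$, of size $s$, is constant;
- the rank $d$ of $\{f_\alpha\}_{\alpha\in S}$ is constant;
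- the velocity $\xi:=f_u$ vanishes either nowhere or everywhere on $U$.

Extend $u$ locally to the ambient space, with the same support, and put $X:=X_u$. Tangency has the following consequence: *if a smooth function $G$, of any finite order, vanishes on $U$, then so does $XG$.*

Applying this to differences of tied Hamiltonians and using (12), we obtain on $U$

$$\{H_u,H_\gamma\}=\xi^T\ell_\gamma-f_\gamma^T\ell_u=0,\qquad\gamma\in F, \tag{13}$$

where $u$ is held fixed in the bracket. If $F=S=\{\alpha,\beta\}$, then also $X\Omega_{\alpha\beta}=u_\alpha a-u_\beta b=0$. Since $M$ misses $\mathcal G$, in that case

$$a=b=0\quad\text{on }U. \tag{14}$$

*Case 1: $\xi\ne0$.* We begin with a counting argument. Suppose that $s$ polynomials $G_1(e,u),\dots,G_s(e,u)$, of order $r\ge1$ in the jets, vanish on $U$. Suppose also that their Jacobian with respect to the derivatives of order $r$, at fixed $u$, has rank $s$ there.

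The function $X^jG_i$ is a universal polynomial $G_i^{(j)}$ in $p$, in the jets of order at most $r+j$, and in the vectors $u,Xu,\dots,X^ju$. Treat each of these vectors as $s-1$ independent unknowns. Because $Xp$ has order one, the derivatives of order $r+j$ enter $G_i^{(j)}$ only through $j$ differentiations, in the direction $\xi$, of those of order $r$. Contraction with $\xi\ne0$ maps the symmetric tensors of each order onto those of the preceding order.

The Jacobian of the equations $G_i^{(j)}=0$, $0\le j\le\nu$, is therefore block triangular, and it has full rank $s(\nu+1)$. These equations involve only $(s-1)(\nu+1)$ additional unknowns. Projecting the unknowns away gives $\operatorname{codim}M\ge\nu+1$ for every $\nu$, which is impossible.

Such polynomials exist, after shrinking $U$ if necessary, in each of the following situations.

(a) *$F\ne S$.* Fix $\beta\in S$ and use (13) for $\gamma\in F\setminus\{\beta\}$. There are at least $s$ such equations. They are independent, because each $\ell_\gamma$ can be varied while $\ell_\beta$ is adjusted to keep $\ell_u$ fixed.

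(b) *$F=S$, $s\ge3$, $d\ge2$.* Choose $\alpha,\beta\in S$ with $f_\alpha,f_\beta$ linearly independent. Use $\Omega_{\alpha\beta}$, together with $\Omega_{\alpha\gamma}$ and $\Omega_{\beta\gamma}$ for the other $\gamma\in S$. By (5), varying $\ell_\beta$ and then the $\ell_\gamma$ shows that these $2s-3\ge s$ functions are independent.

(c) *$F=S=\{\alpha,\beta\}$, $d=2$.* Use (14), with $r=2$. Writing $R_\alpha:=\nabla_x^2H_\alpha$, the second-order parts of $a$ and $b$ are

$$f_\alpha^TR_\beta f_\alpha-f_\alpha^TR_\alpha f_\beta\qquad\text{and}\qquad f_\beta^TR_\alpha f_\beta-f_\alpha^TR_\beta f_\beta.$$

They are independent because $f_\alpha$ and $f_\beta$ are.

The remaining possibility is $F=S$ and $d=1$. Choose distinct $\beta,\gamma\in S$ with $f_\beta\ne0$. If $n\ge2$, let $G$ be a $2\times2$ minor of $(f_\beta,f_\gamma)$ containing a nonzero entry of $f_\beta$. If $n=1$, let $G:=f_\beta-f_\gamma$. In both cases $G$ vanishes on $U$, has nonzero gradient, and does not involve $p$.

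On functions that do not involve $p$, the derivation $X$ acts at points of $U$ as a nonzero multiple of $X_\beta$. Hence $X_\beta^jG=0$ on $U$ for all $j$. The $j$th of these functions has nonzero gradient in the derivatives of order $j$, and it involves no higher ones. So again $M$ cannot have finite codimension.

*Case 2: $\xi=0$.* The numbers $p^Tf_\gamma$, $\gamma\in F$, are equal, and their $u$-average is zero. They therefore all vanish, and $d<n$. Put $m:=s-d\ge1$.

Suppose first that $m\ge2$. Then $d\ge1$, by (B2). The rank condition has codimension $m(n-d)$, and orthogonality of $p$ to the span of the $f_\alpha$, $\alpha\in S$, adds $d$. Now choose $d$ modes of $S$ that give a basis of this span. Equations (12), with $\alpha$ among these modes and $\beta$ among the other $m$, impose $md$ independent conditions on the $\ell_\beta$. Thus $\operatorname{codim}M\ge mn+d>2n$, a contradiction.

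Suppose next that $m=1$, so that the jets lie in a manifold $\mathcal N$ associated with $S$. If $F\ne S$, take $z=f_\gamma$ with $\gamma\in F\setminus S$. Otherwise $d\geq1$, and we take the applicable bracket in (11). By the ties, (12), or (14), respectively, we have on $U$

$$p^Tf_1=\dots=p^Tf_d=0,\qquad p^Tz+p_0z_0=0. \tag{15}$$

Here $z_0$ is a function of the jets, and it does not involve the variable used to move $z$ in Lemma 3.1.

Since $\xi=0$, the field $X$ leaves all jets fixed. Its local trajectories remain in $U$ and solve the constant-coefficient equation

$$\dot p=-E^Tp-p_0\nabla L.$$

If $p_0=0$, then $p(t)$ is a nonzero solution of the homogeneous equation that annihilates $B$. If $p_0=1$ and $\dot p\ne0$ at some point of $U$, then $\dot p(t)$ is such a solution. Either way $(E,B)$ is uncontrollable, which (B3) excludes.

Hence $p_0=1$ and $E^Tp+\nabla L=0$ on $U$. By the variations used in Lemma 3.1, these $n$ equations and the $d+1$ equations (15) are independent over $\mathcal N$. Therefore

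$$\operatorname{codim}M\ge(n-d)+n+(d+1)=2n+1,$$

a contradiction. ■

We can now construct the generic class. Let $Z_0$ be the set of points of $\mathcal E^2$ that lie outside $\mathcal B$ and have $|F|\ge2$. Its codimension is at least one.

Suppose that $j<2n$ and that a semialgebraic set $Z_j\subset Z_0$ of codimension at least $j+1$ has been defined. Partition it into strata, each having a constant tie set and each either contained in $\mathcal G$ or disjoint from it. Let $Z_{j+1}$ be the part of $Z_0$ covered by

- the strata of codimension greater than $j+1$;
- the sets $\overline M\setminus M$, for all strata $M$;
- the sets $M^+$, for the strata of codimension $j+1$ that are disjoint from $\mathcal G$.

By Proposition 3.1, $\operatorname{codim}Z_{j+1}\ge j+2$.

Thus $Z_{2n}$ has codimension at least $2n+1$. The closure of its projection to jet space has codimension at least $n+1$. Let $\mathcal Z$ be the union of $\mathcal B$ and of these closures for $p_0=0$ and $p_0=1$.

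*Definition 3.2.* The data are *generic* if their jet lies outside $\mathcal Z$ at every $x\in\mathbb R^n$.

*Proposition 3.2.* The generic data form an open and dense set.

*Proof.* The set $\mathcal Z$ is closed in a jet space of finite order, which gives openness. It is a finite union of manifolds of codimension greater than $n$, so density follows from Thom's transversality theorem [20]. ■

## IV. STRUCTURE ANALYSIS

Throughout this section the data are generic and an extremal is fixed. The first lemma is a form of Goh's condition [18] that holds at individual accumulation times. An almost-everywhere statement would give no information about $\Sigma$.

*Lemma 4.1.* Suppose that $u$ is locally optimal or that $q=2$. Let $t_i\to t$, with $t_i\ne t$ and $F(t_i)=F(t)$. Suppose that the mean of $u$ between $t_i$ and $t$ converges to $\bar u$. Then the support $S$ of $\bar u$ lies in $F(t)$, and $\Omega_{\alpha\beta}(t)=0$ for all $\alpha,\beta\in S$.

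*Proof.* Only modes of $F(t)$ are used near $t$, which gives the first claim. If $q=|S|=2$, then $\phi(t_i)=\phi(t)=0$, and the second claim follows from (6).

Now let $u$ be locally optimal. Let $I$ be the interval between $t_i$ and $t$, and let $h$ be its length. For $\beta\in F(t)$, the function $H_\beta-\min_\alpha H_\alpha$ vanishes at the left end of $I$ and has derivative $\sum_\alpha u_\alpha\Omega_{\alpha\beta}$. Its product with $u_\beta$ is zero. Summing these products and integrating over $I$ gives $Q(u)=O(h^3)$, where $Q$ is taken with $t_0=t$.

Given an ordering $\prec$ of the modes, let $v$ run them on $I$ in that order, with mode $\alpha$ lasting $\int_Iu_\alpha$. Apply (8), divide by $h^2$, and let $i\to\infty$. Local optimality yields

$$\sum_{\alpha\prec\beta}\bar u_\alpha\bar u_\beta\,\Omega_{\alpha\beta}(t)\ge0.$$

Reversing the ordering changes the sign of this sum, so the sum vanishes for every ordering. Comparing two orderings that differ by an exchange of adjacent modes $\alpha,\beta$ gives $\bar u_\alpha\bar u_\beta\Omega_{\alpha\beta}(t)=0$. ■

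*Lemma 4.2.* If $e(t)\in\mathcal G$, then $t\notin\Sigma^{(1)}$.

*Proof.* Near $t$ only two modes can be tied. By (4) and (6), $\ddot\phi=a$ where $\phi>0$, and $\ddot\phi=-b$ where $\phi<0$.

If $a,b>0$, then $\phi$ has neither a positive local maximum nor a negative local minimum. Its zeros near $t$ therefore form an interval, and only the endpoints of that interval can belong to $\Sigma$.

If $a,b<0$, put

$$V:=\tfrac12\dot\phi^2+|a|\max(\phi,0)+|b|\max(-\phi,0).$$

Since $a$ and $b$ are Lipschitz in time, $|\dot V|\le CV$ almost everywhere near $t$. As $V(t)=0$, Gronwall's inequality shows that $t$ lies in a sliding arc. ■

*Lemma 4.3.* Let $p_0=1$, and suppose that $u$ is locally optimal or that $q\le n$. Then only finitely many points of $\Sigma$ are non-isolated zeros of $p$.

*Proof.* By (3), every non-isolated zero of $p$ lies in the closed set

$$P:=\{t:\ p(t)=0,\ \nabla L(x(t))=0\}.$$

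It suffices to show that any two sufficiently close times $t<t'$ of $P$ bound a resting arc. Then $P$ is a finite union of points and intervals, and $P\cap\Sigma$ is finite.

By (B1), the trajectory meets only finitely many critical points of $L$. So if $t'-t$ is small, then $x(t)=x(t')=:x_c$. The convex hull of the $f_\alpha(x_c)$ must contain $0$, since otherwise a linear function of $x$ would increase strictly on $[t,t']$.

If $0$ were a boundary point of this hull, it would be a convex combination of at most $n$ of the vectors, contrary to (B1). Hence $0$ is an interior point. In particular $q>n$, and $u$ is locally optimal. Constancy of the minimized Hamiltonian now gives, on $[t,t']$,

$$L(x)-L(x_c)=-\min_\alpha p^Tf_\alpha(x)\ge c\|p\|$$

for some $c>0$. Remaining at $x_c$ during $[t,t']$ is admissible, so local optimality forces $p\equiv0$ there. Then $\nabla L(x)\equiv0$ by (3), and $x\equiv x_c$. ■

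We can now prove the main result.

*Theorem 4.1.* Let the data be generic and satisfy Assumption 2.1. For every $x_0$, every $T$, and every locally optimal relaxed control,

$$\Sigma^{(2n+2)}=\emptyset.$$

In particular, all times outside a closed countable set belong to pure, sliding, or resting arcs. On sliding arcs $a,b>0$ and the control is given by (7). Resting arcs can occur only if $q>n$.

*Proof.* We show by induction that, for $0\le j\le2n$,

$$t\in\Sigma^{(j)}\text{ and }p(t)\ne0\quad\Longrightarrow\quad e(t)\in Z_j. \tag{16}$$

A time with $|F(t)|=1$ lies in a pure arc, which settles $j=0$.

Let $j<2n$, let $t\in\Sigma^{(j+1)}$ with $p(t)\ne0$, and choose $t_i\in\Sigma^{(j)}\setminus\{t\}$ converging to $t$. After passing to a subsequence, all $e(t_i)$ lie in one stratum $M$ of $Z_j$, and the means in Lemma 4.1 converge to some $\bar u$. We have $e(t)\in\overline M\cap Z_0$.

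If $e(t)\notin M$ or $\operatorname{codim}M>j+1$, then $e(t)\in Z_{j+1}$ by construction. Otherwise $M$ is disjoint from $\mathcal G$, by Lemma 4.2. By (10),

$$\frac{e(t_i)-e(t)}{t_i-t}\longrightarrow X_{\bar u}(e(t)),$$

so this vector is tangent to $M$. Lemma 4.1 supplies (12), and hence $e(t)\in M^+$. This proves (16).

Generic data avoid $Z_{2n}$, so $p$ vanishes on $\Sigma^{(2n)}$. By Lemma 4.3 the set $\Sigma^{(2n+1)}$ is finite, and hence $\Sigma^{(2n+2)}$ is empty. Each set $\Sigma^{(j)}\setminus\Sigma^{(j+1)}$ is discrete, so $\Sigma$ is countable.

On a sliding arc $\Omega_{\alpha\beta}=0$. If $a,b<0$, then (9) would give a decrease of $J$ on arbitrarily short intervals. Finally, on a resting arc the $f_\alpha$ are linearly dependent at a critical point of $L$, so (B1) gives $q>n$. ■

With two modes, optimality is not needed.

*Theorem 4.2.* Let $q=2\le n$, and let the data be generic. Every extremal consists of pure and sliding arcs off a closed set $\Sigma$ with $\Sigma^{(2n+2)}=\emptyset$. If $p_0=0$, then $\Sigma^{(2n)}=\emptyset$.

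*Proof.* Lemmas 4.1–4.3 apply without optimality, so the preceding bound on $\Sigma$ carries over. If $p_0=0$, then $p$ never vanishes, and (16) gives the last claim. ■

The last claim does not involve $L$, so it holds for an open and dense set of pairs $(f_1,f_2)$. This is the setting of [10], on $\mathbb R^n$.

Theorem 4.2 also applies to every weak* limit of the schedules computed by the algorithm of [1] for such two-mode systems. The optimality function of that algorithm equals $-\sup_t(H_u-\min_\alpha H_\alpha)$ and tends to zero, so these limits are extremals.

## V. OPTIMAL MODAL SEQUENCES

We return to schedules with at most $N$ switchings. In this section "optimal" means globally optimal.

*Assumption 5.1.* The data are generic, and no optimal relaxed control has a resting arc.

The second condition is automatic if $q\le n$. For an optimal relaxed control $u$, define

$$w(t):=\frac{(ab)^{2/3}}{a+b}$$

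on sliding arcs, and $w(t):=0$ elsewhere. By (7), on sliding arcs

$$w^3=(a+b)\,u_\alpha^2u_\beta^2, \tag{17}$$

so $w$ is bounded. Put $W(u):=\int_0^Tw\,dt$, and let $\Gamma$ be the infimum of $W(u)$ over the optimal relaxed controls.

*Lemma 5.1.* Every optimal relaxed control $u$ satisfies

$$\limsup_{N\to\infty}N^2(J_N-J^*)\le W(u)^3/6.$$

*Proof.* Fix $\delta>0$. By Theorem 4.1, finitely many disjoint closed subintervals of pure and sliding arcs cover $[0,T]$ except for a remainder of length less than $\delta$.

For large $m$, divide the chosen sliding intervals into at most $m+O(1)$ cells $I$ with $\int_Iw\le W(u)/m$. Their lengths are $O(1/m)$, since $w$ is bounded below there. Divide the remainder into at most $\delta m+O(1)$ cells of length at most $1/m$.

We replace $u$ by a schedule one cell at a time, preserving its integral over each cell. As $m\to\infty$, all intermediate controls converge weak* to $u$, so their states and costates converge uniformly.

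On a sliding cell $I$, use the sequence $\alpha,\beta,\alpha$. Place the middle mode so that $\int_Iy=0$ in (9). This is possible because its two extreme positions give $y\le0$ and $y\ge0$. By (6) and (7), along the current control $\dot\Omega_{\alpha\beta}=o(1)$ on $I$. The first term in (9) is therefore $o(|I|^3)$.

Up to an error $o(|I|)$, the function $y$ is one period of a centered triangular wave with peak-to-peak height $u_\alpha u_\beta|I|$. By (17), the cost increases by

$$(1+o(1))\,\frac{a+b}2\cdot\frac{u_\alpha^2u_\beta^2|I|^3}{12}=\frac{1+o(1)}{24}\Big(\int_Iw\Big)^3.$$

On a remainder cell $I$, run each mode at most once. We choose the order by randomization, as is done for product formulas [21]. For each mode in use, draw an independent time with density proportional to $u_\alpha$ on $I$, and order the modes by these times. The resulting schedule $v$ satisfies $\mathbb E\,Q(v)=Q(u)$. By (8), some ordering increases the cost by at most $C|I|^3$, where $C$ is independent of $\delta$.

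The final schedule has at most $(2+q\delta)m+O(1)$ switchings. Its cost is at most

$$J^*+\big(W(u)^3/24+C\delta+o(1)\big)m^{-2}.$$

Let $m\to\infty$, and then $\delta\to0$. ■

For the lower bound we use Hölder's inequality in the form

$$\sum_i\frac{W_i^3}{\theta_i^2}\ \ge\ \frac{(\sum_iW_i)^3}{(\sum_i\theta_i)^2}, \tag{18}$$

in which equality requires proportional vectors.

*Lemma 5.2.* Let $u^N$ be schedules attaining $J_N$, and suppose that along a subsequence they converge weak* to $u$, which is then optimal. Let $I_1,\dots,I_r$ be disjoint closed intervals of positive length in sliding arcs of $u$. For large $N$, the schedule $u^N$ uses on each $I_i$ only the two modes of that arc. If it has $(\theta_i+o(1))N$ switchings in $I_i$, then along the subsequence

$$\liminf N^2(J_N-J^*)\ge\frac16\sum_i\frac{\big(\int_{I_i}w\big)^3}{\theta_i^2}. \tag{19}$$

*Proof.* The derivative of $J$ with respect to $\tau_k$ is $H_{\alpha(k)}-H_{\alpha(k+1)}$, evaluated at $\tau_k$ (see [1]). It vanishes for $u^N$. The Hamiltonian of the running mode is therefore constant, and it equals $L(x^N(T))$. This number converges to $L(x(T))$, the minimized Hamiltonian of $u$. On $I_i$, the Hamiltonians of the untied modes exceed that value by a positive margin, which proves the first claim.

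We next remove the oscillation of $u^N$ piece by piece and measure the gain. Cut the $I_i$ into pieces of length at most $\delta$, with $\delta$ small. Constants $C$ below depend on the $I_i$ but not on $\delta$.

Let $I$ be one piece. Let $\tilde u^N$ be any relaxed controls that converge weak* to $u$ and equal $u^N$ on $I$. Consider the controls that agree with $\tilde u^N$ off $I$, use only $\alpha,\beta$ on $I$, and have the same integral over $I$. They form a convex, weak* compact set. Let $v^N$ minimize $J$ on it.

Apply (9) with $v^N$ as the reference control. By minimality, the linear term $\int_I\Omega_{\alpha\beta}y=-\int_I\phi\dot y$ is nonnegative for every competitor. Hence there is a number $\mu$ such that $v^N_\alpha=1$ where $\phi>\mu$, and $v^N_\alpha=0$ where $\phi<\mu$.

The state and costate of $v^N$ are within $C\delta+o(1)$ of those of $u$. Taking $\tilde u^N$ as the competitor, we obtain for large $N$

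$$J(\tilde u^N)-J(v^N)\ge(1-C\delta)\,\frac{a+b}2\int_Iy^2dt, \tag{20}$$

where $a+b$ is evaluated along $u$ at a fixed point of $I$. The left-hand side is at most $J(\tilde u^N)-J^*$, which tends to zero. Consequently $v^N$ also converges weak* to $u$.

Along $v^N$ we have $a,b>0$ on $I$. As in Lemma 4.2, the zeros of $\phi-\mu$ form an interval $I^N$, and on each side of it $v^N$ runs a single mode. Since the weak* limit satisfies $0<u_\alpha<1$, the length of $I\setminus I^N$ tends to zero. On $I^N$ the control $v^N$ is given by (7), so it approaches $u$ uniformly.

Suppose that $u^N$ has $m$ switchings inside $I$. Within $I^N$ it runs mode $\alpha$ on at most $m/2+1$ intervals. For large $N$ their total length is at least $(1-C\delta)u_\alpha|I|$, and on them $\dot y\ge(1-C\delta)u_\beta$. The symmetric statement holds for mode $\beta$.

A monotone function with $|\dot y|\ge c$ on an interval of length $l$ satisfies $\int y^2\ge c^2l^3/12$. By convexity of $l^3$,

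$$\int_Iy^2dt\ge(1-C\delta)\,\frac{u_\alpha^2u_\beta^2|I|^3}{3(m+2)^2}.$$

Together with (17) and (20), this gives

$$J(\tilde u^N)-J(v^N)\ge(1-C\delta)\,\frac{\big(\int_Iw\big)^3}{6(m+2)^2}.$$

Start from $u^N$ and treat the pieces in succession, taking the output $v^N$ of each step as the input $\tilde u^N$ of the next. The gains add up to at most $J_N-J^*$. Apply (18) to the pieces of each $I_i$, let $N\to\infty$, and then let $\delta\to0$. This proves (19). ■

Call an index $i$ a *turn* of a modal sequence if $\alpha(i)$, $\alpha(i+1)$, and $\alpha(i+2)$ are all different. Between turns, two modes alternate.

*Theorem 5.1.* Under Assumptions 2.1 and 5.1, the infimum $\Gamma$ is attained, and

$$\lim_{N\to\infty}N^2(J_N-J^*)=\Gamma^3/6. \tag{21}$$

If $\Gamma=0$, then $J^*$ is attained by a control consisting of pure arcs off a closed countable set. If $\Gamma>0$, then the following hold.

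(i) The modal sequences attaining $J_N$ have $o(N)$ turns. They therefore belong to a list of $e^{o(N)}$ sequences, specified by a bound on the number of turns.

(ii) Suppose that schedules attaining $J_N$ converge weak* to $u$ along a subsequence. Then $W(u)=\Gamma$, and for every $t$ their number of switchings in $[0,t]$ is

$$\frac N\Gamma\int_0^tw\,ds+o(N).$$

*Proof.* Every sequence of optimal schedules has a subsequence converging weak* to some optimal $u$. Choose intervals $I_i$ as in Lemma 5.2, put $W_i:=\int_{I_i}w$, and pass to a further subsequence along which the $\theta_i$ exist. We have $\sum\theta_i\le1$, and $\sum W_i$ can be made arbitrarily close to $W(u)$. By (18) and (19), the lower limit of $N^2(J_N-J^*)$ along the subsequence is at least $W(u)^3/6$. With Lemma 5.1, this proves (21) and $W(u)=\Gamma$. If $\Gamma=0$, then $u$ has no sliding arc, and Theorem 4.1 gives the stated conclusion.

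Let $\Gamma>0$. The same inequalities give

$$\sum_i\theta_i\ge\Big(\Gamma^{-1}\sum_iW_i\Big)^{3/2},$$

and the right-hand side can be made arbitrarily close to one. Two consecutive switchings inside the same $I_i$ do not produce a turn. The number of turns is therefore $o(N)$. This holds for every choice of optimal schedules, so the largest number of turns, $r_N$, is $o(N)$.

A sequence is determined by its length, its first two modes, the positions of its turns, and the mode entered at each turn. The number of sequences of length at most $N+1$ with at most $r_N$ turns is thus at most

$$(N+1)\,q^2\sum_{k\le r_N}\binom Nk q^k=e^{o(N)}.$$

This proves (i).

For (ii), suppose that the number of switchings in $[0,t]$ is $(\theta+o(1))N$ along a further subsequence. Put $W_-:=\int_0^tw$ and $W_+:=\Gamma-W_-$. Exhausting the sliding arcs on both sides of $t$ in (19) gives

$$\Gamma^3\ge\frac{W_-^3}{\theta^2}+\frac{W_+^3}{(1-\theta)^2},$$

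where a term with zero numerator is omitted. By the equality case of (18), $\theta=W_-/\Gamma$. ■

Resting arcs must be excluded in (i). Let $n=2$ and $q=3$. Let $x_0$ be the unique, nondegenerate global minimizer of $L$, and let $0$ be interior to the triangle with vertices $f_\alpha(x_0)$. Optimal trajectories with $N$ switchings converge uniformly to $x_0$.

While only two modes are used, some linear function of the state increases at a rate bounded below. A two-mode block of length $l$ therefore adds at least $cl^3$ to $J-J^*$. With $r$ turns this gives $J_N-J^*\ge cT^3/(r+1)^2$. On the other hand, treating all of $[0,T]$ as remainder in the proof of Lemma 5.1 gives $J_N-J^*=O(N^{-2})$. So the number of turns grows linearly in $N$.

## VI. CONCLUSIONS

For generic smooth switched systems with a free final state, optimal relaxed controls mix at most two modes at a time, except while resting at a critical point of the cost function. Their exceptional times are countable and accumulate to an order at most linear in the state dimension, whatever the number of modes. When every optimal control slides and none rests, the optimal modal sequences of length $N$ lie in a subexponential list. A relaxed optimum that minimizes $W$ then yields schedules whose excess cost is asymptotically the smallest possible.

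We have not determined the smallest possible order of accumulation, and the $o(N)$ estimate is not uniform in the data. Terminal constraints with three or more modes also remain to be treated.

## REFERENCES

[1] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. A Provably Convergent Algorithm for Transition-Time Optimization in Switched Systems. *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, Spain, December 2005.

[2] Y. Wardi and M. Egerstedt. Algorithm for Optimal Mode Scheduling in Switched Systems. arXiv:1107.3099, 2011.

[3] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S.S. Sastry. Consistent Approximations for the Optimal Control of Constrained Switched Systems. arXiv:1208.0062, 2012.

[4] S. Sager, H.G. Bock, and M. Diehl. The Integer Approximation Error in Mixed-Integer Optimal Control. *Mathematical Programming*, Vol. 133, pp. 1-23, 2012.

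[5] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat. Regularization of Chattering Phenomena via Bounded Variation Controls. arXiv:1303.5796, 2013.

[6] H.J. Sussmann. A Weak Regularity Theorem for Real Analytic Optimal Control Problems. *Revista Matemática Iberoamericana*, Vol. 2, pp. 307-317, 1986.

[7] I. Kupka. The Ubiquity of Fuller's Phenomenon. In *Nonlinear Controllability and Optimal Control*, Marcel Dekker, New York, 1990.

[8] M.I. Zelikin, L.V. Lokutsievskii, and R. Hildebrand. Typicality of Chaotic Fractal Behavior of Integral Vortices in Hamiltonian Systems with Discontinuous Right Hand Side. *Journal of Mathematical Sciences*, Vol. 221, pp. 1-136, 2017.

[9] A.A. Agrachev. Some Open Problems. In *Geometric Control Theory and Sub-Riemannian Geometry*, Springer, 2014.

[10] F. Boarotto and M. Sigalotti. Time-Optimal Trajectories of Generic Control-Affine Systems Have at Worst Iterated Fuller Singularities. *Annales de l'Institut Henri Poincaré C*, Vol. 36, 2019. arXiv:1705.10055.

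[11] F. Boarotto, Y. Chitour, and M. Sigalotti. Fuller Singularities for Generic Control-Affine Systems with an Even Number of Controls. *SIAM Journal on Control and Optimization*, Vol. 58, 2020.

[12] B. Bonnard and I. Kupka. Generic Properties of Singular Trajectories. *Annales de l'Institut Henri Poincaré C*, Vol. 14, pp. 167-186, 1997.

[13] Y. Chitour, F. Jean, and E. Trélat. Singular Trajectories of Control-Affine Systems. *SIAM Journal on Control and Optimization*, Vol. 47, pp. 1078-1095, 2008.

[14] G. Alberti and S. Müller. A New Approach to Variational Problems with Multiple Scales. *Communications on Pure and Applied Mathematics*, Vol. 54, pp. 761-825, 2001.

[15] E. Bini and G.M. Buttazzo. The Optimal Sampling Pattern for Linear Control Systems. *IEEE Transactions on Automatic Control*, Vol. 59, pp. 78-90, 2014.

[16] L.J. Colombo, A. Ibeas, and P. Balaguer. Asymptotically Optimal Sampling Grids for Bilinear Control Systems with Application to Open Quantum Systems. arXiv:2612.16753, 2026.

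[17] A.A. Agrachev and Yu.L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.

[18] B.S. Goh. Necessary Conditions for Singular Extremals Involving Multiple Control Variables. *SIAM Journal on Control*, Vol. 4, pp. 716-731, 1966.

[19] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[20] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, New York, 1973.

[21] A.M. Childs, A. Ostrander, and Y. Su. Faster Quantum Simulation by Randomization. *Quantum*, Vol. 3, article 182, 2019.
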